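# Adaptive Step-Size Control Can Make Flow Matching Quasi-Monte Carlo Diverge as the Tolerance Tends to Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching Importance Sampling Quasi-Monte Carlo (FM-ISQMC) weights each transported point by the Jacobian of the numerical flow. Its theory covers fixed time steps, and the extension to adaptive solvers has been posed as an open problem. We show that the extension fails for the textbook step-size controller with absolute tolerance $\delta$. For the Bogacki–Shampine pair ($q=3$) and the Dormand–Prince pair ($q=5$), we give a fixed velocity field with one tanh unit for which the bias is at least $\exp(c\,\delta^{-1/(q+1)})$. This holds for all small $\delta$, in every dimension and at every sample size. The exponent is sharp: no field with bounded derivatives has bias above $\exp(C\delta^{-1/(q+1)})$. In dimension one, growth faster than any prescribed power of $1/\delta$ occurs on an open set of fields. These results concern the Jacobian of the map that the solver actually computes. If the step sizes are frozen during differentiation, the same one-unit field leaves a bias of at least $c\delta$ for a suitable integrand.

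## 1. Introduction

Quasi-Monte Carlo (QMC) rules can be applied to an expectation $\mu=\int f\pi$ once the unit cube has been mapped to the domain of the target density $\pi$. Zeng and Chen [1] build this map from a learned velocity field and the fixed-step Euler method. Their estimator, FM-ISQMC, uses the Jacobian of the discrete map as an importance weight, which removes training error and discretization error together. For fields with bounded derivatives and suitable $f$ and $\pi$, they obtain an unbiased estimator with root mean square error (RMSE) $O(n^{-1+\varepsilon})$. Chen and Yu [2] prove the analogous result for diffusion models. Both papers leave adaptive solvers open. One might expect the theory to survive up to an error that vanishes with the tolerance.

Several difficulties with adaptive solvers are known. Their output need not be smooth in the initial value [3, 4]. Differentiating through the controller introduces unwanted terms, as studied by Eberhard and Bischof [5] and by Alexe and Sandu [6]. Hall [7] analyzed unstable step-size sequences in stiff problems. Closest to this paper, Stuart [8] and Lamba and Stuart [9] identified zeros of the leading term of the error estimate as the obstacle to convergence proofs. To our knowledge, none of these works shows that the total variation of the numerical flow of a fixed equation can diverge as the tolerance decreases, or determines the rate.

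Our contributions concern embedded Runge–Kutta pairs of orders $q$ and $q-1$, run with the elementary controller of Section 3. First, we bound the Jacobian and the bias by $\exp(C\delta^{-1/(q+1)})$ for every field admitted in [1]. Second, we attain this bound, up to the constant in the exponent, for the Bogacki–Shampine [10] and Dormand–Prince [11] pairs. For the latter, the bias is $\exp(\Theta(\delta^{-1/6}))$ even when $f\equiv1$ and $\pi$ is Gaussian. Third, we prove polynomial divergence on open sets of scalar fields, which contain ordinary tanh networks. Finally, we show that freezing the time grid during differentiation does not restore unbiasedness.

The mechanism is a horseshoe, in the sense of Smale [12], inside the controller. Near certain trajectories, the error estimate has a spurious zero at a small positive step size. On each side of that zero lies a window of accepted step sizes, and the controller stretches each window across both. The number of branches of the numerical flow then doubles at every step.

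Section 2 reviews the estimator, and Section 3 defines the adaptive transport map. Section 4 proves the upper bound and a general criterion for divergence. Section 5 verifies the criterion for the two pairs, and Section 6 concludes.

## 2. Background

### 2.1. Transport map and importance sampling

Let $G$ map the uniform law on $(0,1)^d$ to a positive base density $p_0$, which is logistic in [1] and Gaussian in [2]. Let $T$ be a numerical flow with Jacobian $J$. The FM-ISQMC estimator is
$$
\hat I_n=\frac1n\sum_{i=1}^n \frac{(f\pi)(T(x_i))\,|\det J(x_i)|}{p_0(x_i)},\qquad x_i=G(u_i).
$$
We require only that each $u_i$ be uniform on the cube, as it is for scrambled nets. Then
$$
\mathbb E\hat I_n=\int_{\mathbb R^d}(f\pi)(T(x))\,|\det J(x)|\,dx. \tag{1}
$$
This equals $\mu$ when $T$ is a diffeomorphism. It does not depend on $n$, so a lower bound on the bias bounds the RMSE at every sample size.

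Throughout, $f\pi$ is continuous and $|f\pi|(x)\le Ce^{-\alpha|x|}$ for some $\alpha>0$. We use the hypothesis of [1] on the field.

**Assumption 1 (Bounded field).** The field $v$ is smooth, and it and each of its partial derivatives are bounded on $\mathbb R^d\times[0,1]$.

### 2.2. Embedded Runge–Kutta pairs

An explicit pair has a matrix $A$, nodes $\mathbf c=A\mathbf 1$ in $[0,1]$, and weights $\mathbf b$ and $\hat{\mathbf b}$ of orders $q\ge3$ and $q-1$. From the state $y$ at time $t$, it computes
$$
k_i=v\Big(y+h\sum_jA_{ij}k_j,\;t+c_ih\Big),\qquad y^+=y+h\sum_ib_ik_i,\qquad \hat y^+=y+h\sum_i\hat b_ik_i .
$$
The order conditions and Taylor's formula give
$$
y^+-\hat y^+=h^qF(t,y,h).
$$
Under Assumption 1, $F$ and its first derivatives are bounded for $0\le h\le 1-t$.

## 3. Transport maps with adaptive step sizes

We use the elementary controller of [3, Section II.4]. Fix constants
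$$
\tfrac12\le\theta\le\tfrac9{10},\qquad 0<\rho_-\le\tfrac13,\qquad \rho_+\ge3 .
$$
A common choice is $(\theta,\rho_-,\rho_+)=(0.9,0.2,10)$.

A *trial* of length $h$ computes $E=|y^+-\hat y^+|/\delta$. If $E\le1$, the trial is *accepted* and $(t,y)$ becomes $(t+h,y^+)$. Otherwise it is *rejected* and $(t,y)$ is unchanged. In both cases, the next length is
$$
h^+=h\min\{\rho_+,\max\{\rho_-,\theta E^{-1/q}\}\}.
$$
The update is *clipped* if the factor is $\rho_-$ or $\rho_+$. An unclipped update is
$$
h^+=\theta\,(\delta/|F|)^{1/q}. \tag{2}
$$
A length that would pass time $1$ is *truncated* to end there.

The run starts at $(t,y)=(0,x)$ with $h=\kappa(x)\delta^{1/q}$, where $\log\kappa$ is smooth and bounded with bounded gradient. This is the order of magnitude produced by the usual automatic starting rules. The state at time $1$ is denoted by $T_\delta(x)$.

For each sequence of outcomes of the comparisons above, $T_\delta$ is given by a smooth formula. We let $J_\delta(x)$ be the derivative of the formula executed at $x$. It agrees with the classical Jacobian at almost every point where the latter exists. From now on, $\hat I_n$ uses $T_\delta$ and $J_\delta$.

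The *frozen* Jacobian is obtained by holding the accepted time grid fixed during differentiation. We write $\hat I_n^{\circ}$ for the estimator that uses it in place of $J_\delta$.

The relevant scale throughout is
$$
H=\delta^{1/(q+1)}.
$$

## 4. Bias analysis for general velocity fields

### 4.1. Upper bound

**Theorem 2 (Growth of the Jacobian).** Under Assumption 1, there is a constant $C$ such that, for all small $\delta$,
$$
\sup_x\|J_\delta(x)\|\le e^{C/H}\qquad\text{and}\qquad|\mathbb E\hat I_n-\mu|\le e^{C/H}.
$$

*Proof.* Since $F$ is bounded, a trial with $h\le c\delta^{1/q}$ is accepted and has $h^+\ge h$. Hence every trial except possibly the last has length at least $c'\delta^{1/q}$.

A run of rejections starts either with the first trial or with a length at most $\rho_+$ times that of the preceding accepted step. Each rejection multiplies the length by at most $\theta$. The lengths of all trials therefore sum to at most $1+(1+\rho_+)/(1-\theta)$.

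Let a prime denote differentiation in $x$ along a unit vector, and put
$$
N=|t'|+|y'|+H|h'|/h .
$$
Initially $N\le C$. An accepted trial increases $|t'|+|y'|$ by at most $C(h/H)N$. A clipped update preserves $h'/h$. For an unclipped update, $|F|\ge c\delta/h^q$, so (2) gives
$$
H\frac{|(h^+)'|}{h^+}\le C\Big(\frac hH\Big)^q\Big(1+\frac hH\Big)N .
$$
Before truncation, each trial thus multiplies $N$ by at most $e^{Ch/H}$.

A truncation sets $h'=-t'$. Unless the trial is the last one, this multiplies $N$ by at most $\delta^{-1}$. Each truncation follows an accepted step that reduced the remaining time to at most $\rho_+/(1+\rho_+)$ of its previous value. There are therefore $O(\log(1/\delta))$ truncations. A truncated last step gives $|(y^+)'|\le C(|t'|+|y'|)$.

Altogether, $\|J_\delta\|\le\exp(C/H+C\log^2\delta)$, which proves the first bound. The second follows from (1), because $|T_\delta(x)-x|\le C$. ∎

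### 4.2. Assumptions for the lower bound

For the rest of this section, $d=1$ and fields are smooth on $\mathbb R^2$ and satisfy Assumption 1. Let $\Psi_t$ be the exact flow from time $0$. We describe a state $y$ at time $t$ by its *label* $z=\Psi_t^{-1}(y)$. There are smooth functions $\Phi$ and $\Lambda$ such that
$$
y^+-\hat y^+=h^q\Phi(t,z,h),\qquad z^+=z+h^{q+1}\Lambda(t,z,h), \tag{3}
$$
where $z^+$ is the label after an accepted step.

**Assumption 3 (Blind trajectory).** For the field $v_*$, there is a point $x_*$ such that, at $(t,x_*,0)$ and for all $t\in[0,1]$,
$$
\Phi=0,\qquad \Phi_z\Phi_h\Lambda\ne0,\qquad \frac{d}{dt}\log\frac{|\Phi_z|^{q+1}}{|\Phi_h|^{q}}\ge\gamma_0 .
$$
The constant $\gamma_0$ is fixed below and depends only on $q,\theta,\rho_\pm$.

We measure the distance between fields in the $C^{q+3}$ norm on a fixed compact neighborhood of the graph of this trajectory. For $v$ near $v_*$, the implicit function theorem gives a factorization near $(z,h)=(x_*,0)$:
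$$
\Phi(t,z,h)=U(t,z,h)\,\big(h-\eta(t,z)\big).
$$
Here $|U|$ and $|\eta_z|$ are bounded away from zero. The functions $U\in C^1$, $\eta\in C^2$ and $\Lambda\in C^1$ depend continuously on $v$. The length $\eta$ is the spurious zero of the error estimate.

For $\epsilon\ge0$, call $v$ an *$\epsilon$-perturbation* if its distance from $v_*$ is at most $\sqrt\epsilon$ and
$$
\epsilon\le\eta_t\le2\epsilon\quad\text{on }\{\eta=0,\ 0\le t\le 1\}.
$$
In particular, $v_*$ is a $0$-perturbation.

### 4.3. Growth analysis of the controller

Fix an $\epsilon$-perturbation. Below, $o(1)$ tends to zero as $(\epsilon,\delta)\to0$, uniformly in the field, the starting point and the trial. Constants $c,C$ depend only on $q,\theta,\rho_\pm$. Constants $c_*,C_*$, and those implicit in $\asymp$, may also depend on the pair, on $v_*$ and on the bounds for $\kappa$.

Let $u(t)$ and $\Lambda_*(t)$ be the values of $|\Phi_h|$ and $\Lambda$ at $(t,x_*,0)$ for $v_*$. To a trial $(t,z,h)$, we attach
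$$
s=\frac h\eta,\qquad D=h-\eta,\qquad M=\frac{u(t)\eta^{q+1}}{\delta},\qquad P=|t'|+|\eta'|,
$$
where a prime denotes $d/dx$ along the run. Put $M_c=\theta^q(q+1)^{q+1}/q^q$. Then
$$
\max_{0\le s\le1}Ms^q(1-s)=\theta^qM/M_c,
$$
and the maximum is attained at $s_c=q/(q+1)$.

Let $I_0$ be the interval of starting points near $x_*$ for which initially $\eta>0$ and $0.99M_c\le M\le1.01M_c$. Let $M_0\ge M_c$ be a large constant depending only on $q,\theta,\rho_\pm$. We choose $\gamma_0$ so that $0.99M_ce^{(\gamma_0-1)/2}\ge M_0$.

**Lemma 4 (One-step estimates).** For a run from $I_0$, the following hold as long as all accepted steps have $s\le2$.

(a) We have $\eta\asymp H+\epsilon t$. Over a time span $C\eta$, both $\eta$ and $M$ change by a factor $1+o(1)$. Moreover, $M$ is nondecreasing, and $M\ge M_0$ when $t\ge\frac12$.

(b) We have $E=(1+o(1))Ms^q|s-1|$.

(c) We have $|z'|\le C_*P$. An accepted step gives $(t^+)'=t'+h'$ and
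$$
(\eta^+)'=\eta'+o(1)(|h'|+sP),
$$
$$
(z^+)'=z'+h^q\Lambda_*(t)\big[(q+1)h'+o(1)(|h'|+sP)\big].
$$

(d) An unclipped update gives
$$
(h^+)'=-\frac{h^+}{qD}D'+o(1)\,s^+(|h'|+P).
$$

*Proof.* On the blind trajectory of $v_*$,
$$
\eta_{tz}/\eta_z=\lambda(t):=\frac d{dt}\log|\Phi_z/\Phi_h|.
$$
Consider a label within $o(1)$ of $x_*$ at which $\eta>0$. Comparison with the zero set of $\eta$, by Cauchy's mean value theorem, gives
$$
\epsilon+(\lambda-o(1))\eta\le\eta_t\le2\epsilon+(\lambda+o(1))\eta .
$$
The label update in (3) changes $\eta$ by at most $C_*h^{q+1}=o(h\eta)$. Since $\eta\asymp H$ initially, Gronwall's inequality gives $\eta\asymp H+\epsilon t$. This in turn keeps the label within $o(1)$ of $x_*$.

Also, $\eta_t=o(1)$, and $\log M$ increases at rate at least
$$
\frac{d}{dt}\log u+(q+1)\lambda-o(1)\ge\gamma_0-1.
$$
This proves (a). Part (b) follows from $|U|=(1+o(1))u(t)$.

The identity $\eta'=\eta_tt'+\eta_zz'$ bounds $z'$. We can write $\eta^+-\eta=hW(t,z,h)$, where $W=o(1)$ has bounded gradient. Differentiating this identity and (3), and using $h=s\eta=o(s)$, proves (c). Differentiating $h^+=\theta(\delta/|UD|)^{1/q}$ proves (d). ∎

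At $s=1/\theta$, we have $Ms^q(s-1)\ge0.99\cdot\frac{256}{27}\cdot\frac19>1.04$. Part (b) therefore shows that
$$
s\ge1\ \text{ and }\ E\le1\quad\Longrightarrow\quad\theta s\le1-c\ \text{ and }\ s-1\le2/M. \tag{4}
$$

A subscript $k$ will refer to the $k$-th trial. A closed interval $I\subset I_0$ is *good at level $k$* if the following conditions hold.

1. Trials $0,\dots,k$ are accepted, untruncated, and have $s\le2$ throughout $I$. In particular, their data are Lipschitz on $I$.
2. We have $E_k=0$ at one endpoint and $E_k=1$ at the other. Either $s_k\ge1$ throughout $I$, or $M_k\ge M_0$ and $1-2/M_k\le s_k\le1$ throughout $I$.
3. Almost everywhere on $I$, the derivative $D_k'$ has one strict sign and
$$
|\eta_k'|\le1.1|D_k'|,\qquad |t_k'|\le C_1|D_k'|. \tag{5}
$$

The constant $C_1\ge7$ comes from the next proof and does not depend on $M_0$.

**Proposition 5 (Entry).** There is a good interval at a level with $t\le C_*H$.

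*Proof.* Initially $s=o(1)$, because $\delta^{1/q}=o(H)$, and $s$ varies over $I_0$ by a factor less than $2$. While $s$ is below a small constant, trials are accepted and updates are clipped at $\rho_+$. Hence there is a common level $k_0$, reached by such updates, at which $c\le s\le\frac12$ on $I_0$.

Up to this level, $h$ and $t$ are constant multiples of $\kappa(x)$ of size at most $C\eta$. Thus $h'$ and $t'$ are $o(1)$, and $\eta'=(1+o(1))\omega$ with $\omega=\eta_z(0,x_*)$. We orient $I_0$ so that $\omega>0$.

During any bounded number of further steps, $M$ changes by a factor $1+o(1)$. Each of these trials with $s\le1$ has $E\le(1+o(1))\theta^qM/M_c<1$ and is accepted. The two endpoints of $I_0$ behave differently.

- At the endpoint where $M=0.99M_c$, each such trial multiplies $s$ by at least $1+c$. So $s$ reaches $1$ within $C$ steps.
- At the other endpoint $x_+$, the inequality $s\le s_c$ persists, because
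$$
s^+\le(1+o(1))\,\theta\,(M(1-s))^{-1/q}\le(1+o(1))\,1.01^{-1/q}s_c .
$$

Let $j\le k_0+C$ be the first level at which $s_j\ge1$ somewhere on $I_0$. Let $\bar x$ be the point closest to $x_+$ with $s_j=1$. Trial $j$ is accepted between $\bar x$ and $x_+$. At $\bar x$, we have $E_j=0$ and $s_{j+1}=(1+o(1))\rho_+$, whereas $s_{j+1}(x_+)<1$. By continuity and (4), some subinterval satisfies conditions 1 and 2 at level $j+1$, with $s_{j+1}\ge1$.

For condition 3, consider the updates from level $k_0$ to level $j+1$. A clipped update multiplies $h'$ by $\rho_+$. An unclipped update has $D<0$ and $|D|\ge c\eta$, so the coefficient of $D'$ in Lemma 4(d) lies in $(0,C]$. Induction over these boundedly many steps gives
$$
h'\le o(1),\qquad |h'|+|t'|\le C\omega,\qquad \eta'=(1+o(1))\omega .
$$
Hence $D'\le-(1-o(1))\omega$, which proves (5). ∎

**Proposition 6 (Doubling).** Let $I$ be good at level $k$, with $1-t_k>3.3\eta_k$ on $I$. Then $I$ contains an interval that is good at level $k+1$. If $M_k\ge M_0$ on $I$, it contains two such intervals with disjoint interiors. On these intervals, wherever $M_k\ge M_0$,
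$$
|D_{k+1}'|\ge\frac{M_0}{4q}|D_k'|,\qquad P_{k+1}\le\frac C{M_0}|D_{k+1}'|. \tag{6}
$$

*Proof.* The value $s^+$ before truncation is continuous on $I$. At the endpoint with $E_k=0$, it is at least $3-o(1)$. At the endpoint with $E_k=1$, it equals $(1+o(1))\theta s_k\le1-c$, by (4) or because $s_k\le1$. Hence there is a subinterval on which $s^+\ge1$ and $E^+\le 1$, with $E^+$ running from $0$ to $1$.

If $M_k\ge M_0$ on $I$, then $M^+(s^+-1)$ also takes the value $-2$, where $E^+>1$. This gives a second such subinterval, with $1-2/M^+\le s^+\le1$.

On either subinterval, $\theta\le h^+/h\le2.1$, so the update is unclipped. It is also untruncated. This is clear if $t_k<\frac12$. Otherwise $s_k$ and $s^+$ are within $2/M_0$ of $1$, and more than $3.3\eta_k$ time units remained.

By (2), the coefficient of $D'$ in Lemma 4(d) has modulus
$$
\chi=\frac{h^+}{q|D|}=(1+o(1))\frac{M(s^+)^{q+1}}{q\theta^q}.
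$$
If $s^+\ge1$, then $\chi\ge0.99(1+1/q)^{q+1}-o(1)>2.6$. If $M\ge M_0$, then $\chi\ge M_0/(2q)$ on either subinterval. Lemma 4 and (5) now give
$$
|(D^+)'|\ge(\chi-1.2)|D'|\ge\tfrac12\chi|D'|\ge1.3|D'|,
$$
and $(D^+)'$ has the constant sign of $-D'/D$. Also,
$$
|(\eta^+)'|\le1.2|D'|,\qquad |(t^+)'|\le(C_1+2.1)|D'|.
$$
Since $C_1\ge7$, these inequalities prove (5) at level $k+1$, as well as (6). Finally, $D^+$ has opposite strict signs on the two interiors, so they are disjoint. ∎

Apply Proposition 6 repeatedly, starting from the interval of Proposition 5. Stop at an interval of level $K$ as soon as $1-t_K\le3.3\eta_K$ somewhere on it. We call such an interval *terminal*. The next result shows that the remaining steps cannot cancel the expansion.

**Proposition 7 (Exit).** Every terminal interval $I$ satisfies $\int_I|J_\delta|\,dx\ge c_*\delta$.

*Proof.* Since $D$ is monotone on a good interval, (5) bounds the oscillations of $t$ and $\eta$ there by $C\max|D|$. In particular, $t\ge\frac12$ and $M\ge M_0$ on $I$ and on its parent. The oscillations are therefore at most $C\eta/M_0$. The stopping rule then gives
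$$
1.2\le(1-t_{K+1})/\eta_{K+1}\le2.4\quad\text{on }I .
$$

Let $I'$ be the maximal subinterval that contains the endpoint with $E_K=0$ and satisfies $E_K<(\theta/\rho_+)^q$. Since $|D|=E\delta/(|U|h^q)$,
$$
\int_{I'}\eta_K^q|D_K'|\,dx\ge c_*\delta. \tag{7}
$$
Put $S=|\Lambda_*(1)|\eta_K^q|D_K'|$. On $I'$, we split the derivative of the final label into three parts.

*Steps before $K$.* Let $w_k=|z_k'|/(|\Lambda_*(t_k)|\eta_k^q|D_k'|)$. For $t_k\ge\frac12$, Lemma 4(c) and (6) give
$$
w_{k+1}\le C(w_k+1)/M_0 .
$$
At the first such level, $w_k\le C_*\eta_K^{-q}$, and at least $c_*/\eta_K$ steps remain. Since $\eta_K=o(1)$, it follows that $|z_K'|\le CS/M_0$.

*Step $K$.* By (6), $h_K'=(1+O(1/M_0))D_K'$. Lemma 4(c) gives
$$
|z_{K+1}'-z_K'|\ge(q+1-C/M_0-o(1))S .
$$

*Steps after $K$.* On $I'$, the next proposed length is $\rho_+h_K$, which is truncated to $1-t_{K+1}$. This trial has $1.2\le s\le2.4$. It is rejected and its update is clipped at $\rho_-$, so the following trial has $s\le0.8$.

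For $s\le0.8$, we have $E\ge Ms^q/6$. An accepted trial in this range therefore has $s^q\le6/M$. Its successor has $s^+\le0.8$ and
$$
E^+\le(1+o(1))\theta^q/(1-s)<1 .
$$
The remaining run thus consists of rejections followed by acceptances. Only its first and last trials can be truncated, and $\sum s\le C$ over all of its trials.

Put $B=\eta_K|h'|/h$. At level $K+1$, both $P$ and $B$ are at most $C|D_K'|$. A clipped update preserves $B$. By Lemma 4(d) and $|D|\ge0.2\eta$, an unclipped update gives $B^+\le2P+4sB$. By Lemma 4(c), $P^+\le(1+s)P+4sB$.

Hence $\max\{2P,B\}$ grows by a factor at most $1+9s$ per trial and stays below $C|D_K'|$. For a truncated last trial, we use $|h'|=|t'|\le P$ instead. It follows that $\sum(|h'|+sP)\le C|D_K'|$. Every accepted step in this part has $h^q\le C\eta_K^q/M_0$, so together these steps change $z'$ by at most $CS/M_0$.

For large $M_0$, the derivative of the final label therefore has modulus at least $S$. Since $T_\delta$ is $\Psi_1$ applied to this label, $|J_\delta|\ge c_*S$ almost everywhere on $I'$. Now (7) completes the proof. ∎

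### 4.4. Main divergence theorem

**Theorem 8 (Divergence of the variation).** Let $v_*$ satisfy Assumptions 1 and 3.

(i) For $v=v_*$ and all small $\delta$,
$$
\int_{I_0}|J_\delta|\,dx\ge e^{c_*/H}.
$$

(ii) For every small $\epsilon>0$, every $\epsilon$-perturbation of $v_*$, and all $\delta\le\delta_0(\epsilon)$,
$$
\int_{I_0}|J_\delta|\,dx\ge\delta^{-c_*/\epsilon}.
$$

*Proof.* The good intervals form a finite tree whose leaves have disjoint interiors. If every path to a leaf branches at least $m$ times, there are at least $2^m$ leaves. Proposition 7 then bounds the integral below by $c_*\delta2^m$.

In case (i), steps have length at most $C_*H$, and every level with $0.6\le t\le0.9$ branches. Thus $m\ge c_*/H$.

In case (ii), consider the levels with $\sqrt H\le t\le0.9$. By (5), $t$ varies over a good interval at such a level by a factor less than $2$. By Lemma 4(a), $M\ge c_*(\epsilon t/H)^{q+1}\ge M_0$ there when $\delta$ is small. All these levels therefore branch. They also satisfy $t_{k+1}\le(1+C_*\epsilon)t_k$, so $m\ge c_*\epsilon^{-1}\log(1/\delta)$.

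In both cases, decreasing $c_*$ absorbs the factor $c_*\delta$. ∎

**Remark 9.** In case (i), the solver is accurate at the starting points used in the proof. Every accepted step has length $O(H)$ and true local error $O(\delta)$, so $|T_\delta-\Psi_1|=O(\delta^{q/(q+1)})$. The divergence comes from the number of times that $T_\delta$ covers a short interval.

We next treat the frozen Jacobian. The expansion used here is the standard one from the theory of tolerance proportionality [13].

**Proposition 10 (Frozen Jacobian).** Let $v_*$ satisfy Assumptions 1 and 3, and let $\pi$ be smooth and positive. There is a smooth, compactly supported $f\ge0$ such that $\mathbb E\hat I_n^\circ-\mu\ge c_*\delta$ for all small $\delta$.

*Proof.* Choose a compact interval $I$ close to $x_*$ on which $(x-x_*)\Lambda_*>0$. Put $\psi(t,z)=\theta^q/|\Phi(t,z,0)|$. For $z\in I$, this function is smooth, and $\psi_z$ has the sign of $x_*-z$. Hence $\Lambda\psi_z<0$, where $\Lambda$ is evaluated at $h=0$.

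For a run from $x\in I$, induction shows that all trials have length $O(\delta^{1/q})$ and all labels equal $x+O(\delta)$. Clipped updates move $h$ geometrically toward the value (2), so an unclipped update occurs after boundedly many trials. Thereafter, every trial is accepted, and every step but the last has $h^q=(1+o(1))\delta\psi(t,x)$.

By (3), the final label and its frozen derivative are, uniformly on $I$,
$$
x+\delta\int_0^1\Lambda\psi\,dt+o(\delta)\qquad\text{and}\qquad1+\delta\int_0^1\Lambda_z\psi\,dt+o(\delta).
$$
Choose $f$ so that $g=((f\pi)\circ\Psi_1)\Psi_1'$ is a fixed nonnegative bump supported inside $I$. Starting points outside $I$ contribute a nonnegative amount to the mean. Expanding the contribution of $I$ and integrating by parts gives
$$
\mathbb E\hat I_n^\circ\ge\mu-\delta\int_Ig(x)\int_0^1\Lambda\psi_z\,dt\,dx+o(\delta).
$$
The double integral is negative. ∎

## 5. Verification for a one-unit velocity field

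### 5.1. Setup and definitions

Let $a\ne0$ and $\nu$ be real, and let $\varphi$ satisfy $\varphi''(t)=e^{a\nu t}$. Define
$$
v_*(x,t)=\varphi'(t)+a\tanh\big(x-\varphi(t)\big). \tag{8}
$$
This field is analytic and satisfies Assumption 1. It has the trajectory $\varphi$, starting at $x_*=\varphi(0)$.

Without the tanh, (8) is the test equation of Prothero and Robinson [14]. It is then also the velocity of the Gaussian probability path with mean $\varphi(t)$ and standard deviation $e^{at}$.

We choose the parameters as follows, with $|a|$ large in both cases.

- For Bogacki–Shampine, take $a>0$ and $\nu=0$. For example, $v_*=t+a\tanh(x-t^2/2)$.
- For Dormand–Prince, take $a<0$ and let $\nu\in(10,11)$ be the root of $71\nu^3-737\nu^2-4572$.

### 5.2. Proof of the blind trajectory condition

**Theorem 11.** With these choices, (8) satisfies Assumption 3. For every small $\epsilon>0$, its $\epsilon$-perturbations contain a nonempty open set of fields.

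*Proof.* Take a step from $(t,\varphi(t))$, and let $w_i$ be the deviation of stage $i$ from $\varphi(t+c_ih)$. With componentwise powers, define
$$
\mathbf r_k=\frac{A\mathbf c^{k-1}}{(k-1)!}-\frac{\mathbf c^k}{k!}.
$$
The stage equations become
$$
\mathbf w=\sum_{k\ge2}h^k\varphi^{(k)}(t)\,\mathbf r_k+ahA\tanh\mathbf w .
$$
Thus $\mathbf w=O(h^2)$, and replacing tanh by the identity changes the output by $O(h^7)$. Solving the resulting linear system shows that the local error with weights $\beta$ is
$$
e^{a\nu t}\sum_{m=2}^6h^ma^{m-2}Q_m^\beta(\nu)+O(h^7),
$$
where
$$
Q_m^\beta(\nu)=\sum_{k=2}^{m-1}\nu^{k-2}\beta^{\top}A^{m-1-k}\mathbf r_k+\nu^{m-2}\Big(\frac{\beta^{\top}\mathbf c^{m-1}}{(m-1)!}-\frac1{m!}\Big).
$$

Put $\mathbf e=\mathbf b-\hat{\mathbf b}$ and $R_m=Q_m^{\mathbf b}-Q_m^{\hat{\mathbf b}}$. The sum telescopes at $\nu=1$, giving $R_m(1)=\mathbf e^\top A^{m-1}\mathbf 1$.

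Differentiating the stage equations with respect to the state gives
$$
\partial_y(y^+-\hat y^+)=\sum_{m\ge q}(ah)^mR_m(1)-ah^5\varphi''(t)^2\sum_ie_i(\mathbf r_2)_i^2+O(h^6).
$$
The second term does not affect the coefficient of $h^q$ when $q=3$. For Dormand–Prince it vanishes, because $\mathbf r_2$ is supported on the second stage and $e_2=0$. Since $\Psi_t'(x_*)=e^{at}$, we obtain at $(t,x_*,0)$
$$
\begin{aligned}
\Phi&=a^{q-2}e^{a\nu t}R_q(\nu), &\qquad \Phi_z&=a^qe^{at}R_q(1),\\
\Phi_h&=a^{q-1}e^{a\nu t}R_{q+1}(\nu), & \Lambda&=a^{q-1}e^{a(\nu-1)t}Q^{\mathbf b}_{q+1}(\nu).
\end{aligned} \tag{9}
$$

The Bogacki–Shampine tableau [10] gives
$$
R_3(\nu)=-\frac\nu{48},\qquad R_4(0)=-\frac1{96},\qquad Q_4^{\mathbf b}(0)=-\frac1{24}.
$$
The Dormand–Prince tableau [11] gives
$$
R_5(\nu)=\frac{71\nu^3-737\nu^2-4572}{6480000},\qquad Q_6^{\mathbf b}(\nu)=-\frac{\nu^4-6\nu^3+5\nu^2-180}{648000},
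$$
$$
R_6(\nu)=\frac{19099\nu^4-174304\nu^3+271305\nu^2-137160\nu+968760}{2916000000}.
$$
Here $R_5(1)=-97/120000$ and $R_5(10)<0<R_5(11)$. For $\nu\ge10$, we have $R_5'>0$, $R_6>0$ and $Q_6^{\mathbf b}<0$.

For both pairs, the chosen $\nu$ is therefore a simple root of $R_q$, and $\Phi_z\Phi_h\Lambda\ne0$. The logarithmic derivative in Assumption 3 equals $a(q+1-q\nu)$, which exceeds $\gamma_0$ for our choice of $a$.

For the second claim, replace $\nu$ by $\nu+\sigma$, keeping $\varphi(0)$ and $\varphi'(0)$ fixed. By (9),
$$
\eta=c_1e^{\lambda t}(z-x_*)+c_2\sigma+O\big(\sigma^2+|z-x_*|^2\big),
$$
where $c_1$, $c_2$ and $\lambda=a(1-\nu)$ are nonzero. The same remainder bound holds after differentiation in $t$. On the zero set of $\eta$, it follows that
$$
\eta_t=-\lambda c_2\sigma+O(\sigma^2).
$$
Taking $\sigma=-3\epsilon/(2\lambda c_2)$ gives a field at distance $O(\epsilon)$ from $v_*$, with $\epsilon<\eta_t<2\epsilon$ on that set. These strict conditions persist under small changes of the field. ∎

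### 5.3. Bias of the FM-ISQMC estimator

**Theorem 12 (Sharp bias of adaptive FM-ISQMC).** Let the solver of Section 3 use the Bogacki–Shampine pair ($q=3$) or the Dormand–Prince pair ($q=5$). The following hold for all small $\delta$, every $n$, and every point set with uniform marginals.

(i) Let $d\ge1$ and $v(x,t)=(v_*(x_1,t),0,\dots,0)$, with $v_*$ as in Section 5.1. If $f\pi$ is positive, continuous and exponentially decaying, then
$$
\exp\big(c\,\delta^{-1/(q+1)}\big)\le\mathbb E\hat I_n-\mu\le\exp\big(C\,\delta^{-1/(q+1)}\big).
$$

(ii) Let $d=1$, let $f\pi$ be as in (i), and let $L>0$. There is a nonempty $C^{q+3}$-open set of fields satisfying Assumption 1 on which
$$
\mathbb E\hat I_n-\mu\ge\delta^{-L}.
$$
This set contains tanh networks in $(x,t)$ with one hidden layer.

(iii) For the field in (i) and the standard Gaussian target, there is an integrand $f$, bounded together with each of its derivatives, such that $\mathbb E\hat I_n^\circ-\mu\ge c\delta$.

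The constants and the threshold for $\delta$ may depend on the field, the solver, $f\pi$ and $d$. They do not depend on $n$ or on the point set.

*Proof.* In (i), the coordinates $x_2,\dots,x_d$ do not move and do not enter the error estimate. Once they are fixed, the first coordinate follows the scalar solver, with uniform bounds for $\kappa$. Its derivative in $x_1$ equals $\det J_\delta$.

Restrict (1) to $I_0\times[0,1]^{d-1}$. The image of this set lies in a fixed compact set, on which $f\pi$ is bounded below. Theorems 8(i) and 11 give the lower bound, and Theorem 2 gives the upper bound.

Part (ii) follows in the same way from Theorems 8(ii) and 11, with $\epsilon$ so small that $c_*/\epsilon>L$. Tanh networks with one hidden layer satisfy Assumption 1, and they are dense in $C^{q+3}$ on compact sets [15].

For (iii), apply Proposition 10 to the first coordinate, with $f$ depending only on $x_1$. ∎

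## 6. Conclusions

The unbiasedness and the RMSE bound of FM-ISQMC do not extend from fixed steps to the elementary adaptive controller, even as the tolerance tends to zero. For the two pairs studied here, the worst bias under the bounded-field assumption of [1] is $\exp(\Theta(\delta^{-1/(q+1)}))$, and one fixed analytic field attains it. Freezing the step sizes during differentiation can still leave a bias at least proportional to the tolerance. A sufficiently fine grid that is chosen in advance and shared by all points avoids both effects, because its flow is a diffeomorphism.

The lower bounds concern the mean, and hence the RMSE. The large weights may be carried by rare starting points, so we make no claim about a typical run of moderate size. The open-set result is one-dimensional. We have not treated self-normalized weights, proportional-integral controllers, or implementations that place further restrictions on step changes.

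## References

[1] Z. Zeng, J. Chen, Flow matching transport for quasi-Monte Carlo integration, arXiv:2601.01072 (2026).

[2] J. Chen, Y. Yu, Diffusion quasi-Monte Carlo, arXiv:2608.11055 (2026).

[3] E. Hairer, S. P. Nørsett, G. Wanner, *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd ed., Springer, 1993.

[4] C. W. Gear, T. Vu, Smooth numerical solutions of ordinary differential equations, in: *Numerical Treatment of Inverse Problems in Differential and Integral Equations*, Birkhäuser, 1983.

[5] P. Eberhard, C. Bischof, Automatic differentiation of numerical integration algorithms, *Math. Comp.* 68 (1999) 717–731.

[6] M. Alexe, A. Sandu, On the discrete adjoints of adaptive time stepping algorithms, *J. Comput. Appl. Math.* 233 (2009) 1005–1020.

[7] G. Hall, Equilibrium states of Runge–Kutta schemes, *ACM Trans. Math. Software* 11 (1985) 289–301.

[8] A. M. Stuart, Probabilistic and deterministic convergence proofs for software for initial value problems, *Numer. Algorithms* 14 (1997) 227–260.

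[9] H. Lamba, A. M. Stuart, Convergence results for the MATLAB ODE23 routine, *BIT* 38 (1998) 751–780.

[10] P. Bogacki, L. F. Shampine, A 3(2) pair of Runge–Kutta formulas, *Appl. Math. Lett.* 2 (1989) 321–325.

[11] J. R. Dormand, P. J. Prince, A family of embedded Runge–Kutta formulae, *J. Comput. Appl. Math.* 6 (1980) 19–26.

[12] S. Smale, Differentiable dynamical systems, *Bull. Amer. Math. Soc.* 73 (1967) 747–817.

[13] D. J. Higham, Global error versus tolerance for explicit Runge–Kutta methods, *IMA J. Numer. Anal.* 11 (1991) 457–480.

[14] A. Prothero, A. Robinson, On the stability and accuracy of one-step methods for solving stiff systems of ordinary differential equations, *Math. Comp.* 28 (1974) 145–162.

[15] K. Hornik, Approximation capabilities of multilayer feedforward networks, *Neural Networks* 4 (1991) 251–257.
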